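# The Limits of Cluster Recovery in Personalized Federated Learning via Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armacki, Bajovic, Jakovetic and Kar showed that a sum-of-norms penalty recovers $K$ equal clusters of users when the gradient gap $\delta$ between clusters is at least $2K$ times the gradient spread $\epsilon$ within them. We show that the constant 2 can be lowered to $1+o(1)$, and that recovery becomes intractable just below this threshold. If $\delta>\sqrt{K^2+1}\,\epsilon$, an explicit penalty parameter recovers the clusters. If only $\delta\ge(K-K^\eta)\epsilon$ is promised, for any fixed $\eta\in(0,1)$, it is NP-hard to decide whether any parameter does, even with quadratic costs and the true clusters given. Without the promise, hardness holds for models with just two coordinates, where the recovering parameters for $N$ users can form $2^{\Omega(N)}$ separate intervals. For scalar quadratic costs, we compute the whole clustering path in polynomial time.

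## I. Introduction

In personalized federated learning, $N$ users train together while each keeps a model of its own. When users fall into hidden groups, one would like each group to share a model. Armacki et al. [1] proposed to achieve this by minimizing

$$F_\lambda(x)=\sum_{i=1}^N f_i(x_i)+\lambda\sum_{i<j}\|x_i-x_j\|,\qquad x_i\in\mathbb R^d, \tag{1}$$

where $f_i$ is the convex cost of user $i$. (We scale $\lambda$ as in the optimality conditions and bounds of [1].)

The choice $f_i(x)=\frac12\|x-a_i\|^2$ gives classical convex clustering. There, clusters never split as $\lambda$ grows [2], so the parameters that recover a given partition form an interval. For general costs, [1] gives two sufficient conditions for recovery. One is implicit, because its bounds depend on $\lambda$. The other is explicit, and for equal clusters it requires $\delta\ge2K\epsilon$. When the bounds are unknown, [1] suggests searching along the solution path.

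We determine how far these guarantees can be improved.

First, we find the sharp separation, $\delta\approx K\epsilon$. Above it, an explicit $\lambda$ always works. Just below it, deciding whether some $\lambda$ works is NP-hard. Unless P = NP, the sufficient conditions of [1] therefore cannot be refined into an efficiently checkable characterization.

Second, we show that for quadratic costs with $d=2$, a partition can appear and disappear exponentially often. It is NP-hard to decide whether some $\lambda$ gives exactly $K$ clusters, and also whether the implicit condition of [1] can be met.

Third, we show that $d=2$ is the smallest dimension in which this happens, by giving a polynomial-time algorithm for $d=1$.

The closest recovery results are [1] and its classical predecessors [3], [4]. For equal clusters, the interval in [4] also requires a separation of about $2K$ cluster diameters. On the algorithmic side, edge weights can make clusters split [5], and the weighted fused lasso on a chain has $\Theta(N^2)$ pieces in the worst case [6]. Exponentially long paths are known for support vector machines [7] and the Lasso [8]. Hardness of choosing one scalar is known for bilevel linear programs [9] and for Lasso validation tuning [10]. From this line of work we borrow the use of separated scales to make influence run in one direction.

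Those lower bounds are free to design a matrix that couples the variables. In (1) the coupling is fixed: all pairs attract with the same strength, and a quadratic cost in the plane has only five coefficients. Our construction instead stores two numbers in the combined pull of the users, and lets users at shrinking distances from the origin update them in turn. We know of no earlier hardness result for the unweighted formulation (1).

**Paper organization.** Section II fixes the setting. Section III contains the threshold and the planar lower bounds, Section IV treats scalar models, and Section V concludes. The appendices prove the two propositions on which the hardness results rest.

**Notation.** We write $(a)_+=\max\{a,0\}$ and $\operatorname{dir}(x)=x/\|x\|$, with $\|\cdot\|$ the Euclidean norm. The *plane* is the span of the basis vectors $e_1,e_2$, and $\pi$ is the orthogonal projection onto it. For $u$ in the plane, $u^\perp$ is its counterclockwise rotation by a right angle.

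## II. Problem formulation

**Assumption 1.** Each $f_i$ is differentiable and strongly convex.

Then (1) has a unique minimizer $x^\star=x^\star(\lambda)$, characterized by

$$\nabla f_i(x_i^\star)+\lambda\sum_{j\ne i}\sigma_{ij}=0\quad\text{for all } i, \tag{2}$$

where $\sigma_{ij}=-\sigma_{ji}$, $\|\sigma_{ij}\|\le1$, and $\sigma_{ij}=\operatorname{dir}(x_i^\star-x_j^\star)$ whenever $x_i^\star\neq x_j^\star$.

A *block* is a maximal set of users with equal models. A partition $\mathcal C=\{C_1,\dots,C_K\}$ is *recovered* at $\lambda>0$ if its clusters are exactly the blocks. Let $\Lambda(\mathcal C)$ be the set of such $\lambda$. An instance is *quadratic* if every cost is a strongly convex quadratic with rational coefficients, written in binary. These are the costs of least-squares regression.

Let $g_k$ be the average cost in $C_k$ and $n_{\min}$ the smallest cluster size. Let $w_1,\dots,w_K$ minimize (1) when each cluster is forced to share a model. Theorems 1 and 2 of [1] give recovery if

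$$\max_k\max_{i,j\in C_k}\frac{\|\nabla f_i(w_k)-\nabla f_j(w_k)\|}{|C_k|}\le\lambda<\min_{k\ne l}\frac{\|\nabla g_k(w_k)-\nabla g_l(w_k)\|}{2(N-n_{\min})}. \tag{3}$$

The explicit guarantee uses the following assumption, which we impose only where stated.

**Assumption 2.** There are $\delta>\epsilon>0$ such that, for all $x$, $\|\nabla f_i(x)-\nabla f_j(x)\|$ is at most $\epsilon$ within a cluster and at least $\delta$ across clusters.

Theorem 3 of [1] then gives recovery for $\epsilon/n_{\min}\le\lambda\le(\delta-2\epsilon)/(2(N-n_{\min}))$. For equal clusters, this interval is nonempty exactly when $\delta\ge2K\epsilon$.

We use the cluster certificate of [2], [11] in the following form. Part (a) is the argument of [1], and the test used in part (b) is in the spirit of [12].

**Lemma 1.** *Let $x$ minimize $F_\lambda$ subject to the users of a set $C$ sharing a model $y$. For $i\in C$ put $h_i=\nabla f_i(y)$, and let $\bar h$ be their mean.*

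*(a) Suppose there are $\sigma_{ij}=-\sigma_{ji}$ of norm at most one with*

$$h_i-\bar h+\lambda\sum_{j\in C\setminus\{i\}}\sigma_{ij}=0\quad\text{for all } i\in C. \tag{4}$$

*Then $x=x^\star$. This is the case if $\|h_i-h_j\|\le\lambda|C|$ for all $i,j\in C$.*

*(b) If $C$ is a block of $x^\star$ and is divided into at least two groups, then the means of $h$ over some two groups are within distance $\lambda|C|$.*

*Proof.* The optimality conditions of the constrained problem supply a subgradient $\sigma_{Cl}$ for each $l\notin C$, with $\bar h+\lambda\sum_l\sigma_{Cl}=0$. Setting $\sigma_{il}=\sigma_{Cl}$ and adding (4) gives (2). For the last claim of (a), take $\sigma_{ij}=(h_j-h_i)/(\lambda|C|)$.

If $C$ is a block, then for $l\notin C$ the vector $\sigma_{il}$ is the same for all $i\in C$. Subtracting from (2) its average over $C$ gives (4). Let $m_i$ be the mean of $h$ over the group of $i$. Taking the inner product of (4) with $m_i$ and summing over $C$ yields

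$$\frac1{|C|}\sum_{i<j}\|m_i-m_j\|^2=\sum_i\langle h_i-\bar h,m_i\rangle\le\lambda\sum_{i<j}\|m_i-m_j\|.$$

This is impossible if all distances between group means exceed $\lambda|C|$. ∎

## III. Theoretical limits of cluster recovery

**Theorem 1.** *(a) Under Assumptions 1 and 2, $\mathcal C$ is recovered whenever*

$$\frac{\epsilon}{n_{\min}}\le\lambda<\frac{\sqrt{\delta^2-\epsilon^2}}{N}.$$

*For equal clusters, this interval is nonempty if $\delta>\sqrt{K^2+1}\,\epsilon$.*

*(b) Fix $\eta\in(0,1)$ and $n\ge2$. Given a quadratic instance and a partition $\mathcal C$ into $K$ clusters of size $n$ that satisfy Assumption 2 with $\delta\ge(K-K^\eta)\epsilon$, it is NP-hard to decide whether $\Lambda(\mathcal C)\neq\emptyset$.*

**Remark 1.** The true partition is part of the input in (b). The only thing left to find is the scalar $\lambda$.

*Proof of (a).* By Lemma 1(a), each cluster lies inside a block. If a block with model $y$ contains several clusters, Lemma 1(b) gives $k\ne l$ with $\|\nabla g_k(y)-\nabla g_l(y)\|\le\lambda N$. The average of $\|\nabla f_i(y)-\nabla f_j(y)\|^2$ over $C_k\times C_l$ equals $\|\nabla g_k(y)-\nabla g_l(y)\|^2$ plus the two within-cluster variances. Each variance is at most $\epsilon^2/2$. Hence $\delta^2\le\lambda^2N^2+\epsilon^2$, a contradiction. ∎

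Part (b) needs three ingredients: a hard family of programs, users that execute a program, and users that read its output.

**Programs.** A *program* acts on a pair of registers $z=(X,Y)$ by a sequence of $m\geq 1$ instructions

$$z\leftarrow z+\gamma_k\big(\langle u_k,z\rangle+c_k\big)_+\,u_k^\perp,\qquad k=1,\dots,m, \tag{5}$$

where $u_k\in\{\pm e_1,\pm e_2\}$, and $\gamma_k\ne0$ and $c_k$ are rational. Write $z(s)=(X(s),Y(s))$ for the output on input $(s,0)$. Call the program *accepting* if $Y(s)\ge\frac14$ for some $s\in(0,1)$, and *rejecting* if $Y(s)\le-\frac14$ for all $s\in[0,1]$.

**Proposition 1** (proved in Appendix A). *It is NP-hard to distinguish accepting from rejecting programs. Moreover, for each $\ell\geq 1$ there is a program with $O(\ell)$ instructions and coefficients of $\operatorname{poly}(\ell)$ bits for which $Y(s)$ is alternately at least $\frac14$ and at most $-\frac14$ at $2^{\ell+1}$ increasing points of $(0,1)$.*

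**Executing a program.** Fix a program, a dimension $d\ge2$ and a number of users $N>2m+1$. Let $\Gamma\ge1$ bound all $|c_k|$, $|\gamma_k|$ and $1/|\gamma_k|$, and put $B=\lceil\max\{N,2(1+\Gamma)^m\}\rceil$. In error estimates, $O(a)$ denotes a quantity of norm at most $B^{C_0}a$ for an absolute constant $C_0$. Set

$$\rho=B^{-C_1},\qquad r=\rho^{4(m+1)},\qquad T=r^{-9},$$

where the absolute integer constant $C_1$ is sufficiently large compared with $C_0$. These numbers have polynomially many bits.

**Proposition 2** (proved in Appendix B). *One can compute in polynomial time a vector $W\in\mathbb Z^2$ and quadratic costs for $2m+1$ circuit users, each satisfying $f(x)=f(\pi x)+\frac T2\|x-\pi x\|^2$, with the following property. Let $\lambda=1+\rho^3s$ with $s\in[0,1]$. Fix the models of the remaining users anywhere in the ball $\|x\|\le r$, and minimize $F_\lambda$ over the circuit models. Then:*

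*(i) The circuit models are distinct and have norm greater than $2r$. Also, $\|\nabla f_i(x_j)\|\ge1/\rho$ for every circuit user $i$ and every user $j\ne i$.*

*(ii) For all $\|y\|\le r$,*

$$\sum_{i\text{ in the circuit}}\operatorname{dir}(x_i-y)=W+\rho^2z(s)+O(\rho^3).$$

*Both conclusions persist if linear terms $\langle b,x\rangle$, with $b=O(1)$ orthogonal to the plane, are added to the circuit costs.*

**Reading the output.** We call the remaining users *probes*. Each probe will have a *site* of norm at most $r/2$, gradient $O(1)$ at its site, and Hessian at least $TI$. For $\lambda\le2$, equation (2) gives $\|\nabla f_i(x_i^\star)\|\le2N$, so each probe stays within $O(1/T)$ of its site. The same holds if probes with a common site are forced to share a model. Proposition 2 therefore applies to both kinds of minimizer.

Suppose that, within $O(1/T)$ of the origin, the pull $\sum_i\operatorname{dir}(x_i-y)$ of the circuit and of the probes at other sites is $W'+\rho^2z(s)+O(\rho^3)$, for a known $W'$ in the plane. A *sensor* consists of probes $0,1,\dots,J$ sited at the origin, with costs

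$$\begin{aligned}f_0(x)&=\tfrac T2\|x\|^2+\tfrac{(J+1)T}2\|\pi x\|^2+\langle W'+Jv,x\rangle,\\ f_a(x)&=\tfrac T2\|x\|^2+\langle W'-v+\xi_a,x\rangle,\qquad a=1,\dots,J,\end{aligned}$$

where $\|v\|=1$ and $\sum_a\xi_a=0$.

Force the sensor to share a model $y$. Stationarity in $y$ reads

$$Ty+T\pi y+W'=\lambda\big(W'+\rho^2z(s)+O(\rho^3)\big),$$

so $T\pi y=\frac12\rho^2z(s)+O(\rho^3)$. With $\Delta=v+T\pi y$ and the notation of Lemma 1,

$$h_0-\bar h=J\Delta,\qquad h_a-\bar h=\xi_a-\Delta,\qquad \frac{\|\Delta\|}{\lambda}=1+\frac{\rho^2}{2}\langle v,z(s)\rangle+O(\rho^3). \tag{6}$$

Lemma 1(b), applied to the groups $\{0\}$ and $\{1,\dots,J\}$, shows that

$$\text{the sensor is not a block if }\|\Delta\|>\lambda. \tag{7}$$

*Proof of Theorem 1(b).*

*Step 1: one user per cluster.* Given $K$ costs $g_k$, let $C_k$ consist of one user with cost $g_k+(1-\frac1n)\langle e_4,\cdot\rangle$ and $n-1$ users with cost $g_k-\frac1n\langle e_4,\cdot\rangle$. Then $\epsilon=1$.

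By Lemma 1(b), recovery at a parameter $\lambda'$ requires $n\lambda'\ge1$. In that case each cluster shares a model by Lemma 1(a), and the objective becomes

$$n\Big(\sum_kg_k(w_k)+n\lambda'\sum_{k<l}\|w_k-w_l\|\Big).$$

Thus $\Lambda(\mathcal C)\ne\emptyset$ exactly when the $K$-user instance $(g_k)$ has pairwise distinct models at some $\lambda\ge1$.

*Step 2: the $K$-user instance.* Take a program with $m$ instructions, and put $J=(2m+2)^{\lceil1/\eta\rceil}$, $K=J+2m+2$ and $d=2J+4$. Use the circuit of Proposition 2, with $K$ users in total, and add $2Ki\langle e_3,x\rangle$ to the cost of circuit user $i=1,\dots,2m+1$.

The probes form one sensor, with $W'=W$ and $v=(3e_2+4e_3)/5$. Obtain the $\xi_a$ by subtracting their mean from the vectors $\frac12J(1+\rho^3)(e_{2a+3}+e_{2a+4})$. They form a regular simplex with edge $J(1+\rho^3)$.

The component of each gradient difference orthogonal to the plane is constant in $x$, and its norm is at least $J$:

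- If a circuit user is involved, the $e_3$ coordinate suffices.
- For probes $a,a'\ge1$, the norm is $J(1+\rho^3)$.
- For probes $0$ and $a$, its square is at least $\frac{16}{25}(J+1)^2+\frac12J(J-1)\ge J^2$.

These components are orthogonal to $e_4$, so Step 1 does not shorten them. Assumption 2 therefore holds with $\epsilon=1$ and $\delta=J\ge K-K^\eta$.

*Step 3: rejecting programs.* If $\lambda\ge1+\rho^3$, probes $1,\dots,J$ share a model by Lemma 1(a). If $\lambda=1+\rho^3s$ with $0\le s<1$, define

$$\sigma_{aa'}=\frac{\xi_{a'}-\xi_a}{J(1+\rho^3)},\qquad \sigma_{a0}=-\sigma_{0a}=\frac\Delta\lambda-\Big(\frac1\lambda-\frac1{1+\rho^3}\Big)\xi_a .$$

By (6), these vectors solve (4). We have $\|\sigma_{aa'}\|=1$ and $\|\sigma_{a0}\|=1+\frac3{10}\rho^2Y(s)+O(\rho^3)<1$. Hence the whole sensor shares a model. No $\lambda\ge1$ gives distinct models.

*Step 4: accepting programs.* Take $s\in(0,1)$ with $Y(s)\ge\frac14$ and $\lambda=1+\rho^3s$. Circuit users are singletons. A block of two or more probes that omits probe $0$ would give $J(1+\rho^3)\le\lambda J$ by Lemma 1(b), which is false.

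The objective is invariant under permuting probes $1,\dots,J$ together with the corresponding coordinate pairs. So is its unique minimizer. Hence, if probe $0$ shares its model with one other probe, it shares it with all of them. This contradicts (7), since $\|\Delta\|>\lambda$ by (6). All models are therefore distinct, and Proposition 1 completes the proof. ∎

**Remark 2.** The threshold in (a) is nearly exact for every $K\geq 2$. In Step 1, take $g_k=\frac12\|x-a_k\|^2$, where the $a_k$ form a regular simplex with edge $K$ orthogonal to $e_4$. Then $\delta=K\epsilon$. By Lemma 1(a), all $K$ models coincide for every $\lambda\ge1$, so recovery is impossible.

The reduction above uses its extra dimensions only to meet the separation promise. Without that promise, the plane suffices.

**Theorem 2.** *Consider quadratic instances with $d=2$.*

*(a) For every $\ell\geq 1$ there is an instance with $O(\ell)$ users and coefficients of $\operatorname{poly}(\ell)$ bits, and a partition $\mathcal C$, such that $\Lambda(\mathcal C)$ has at least $2^\ell$ connected components.*

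*(b) Given a partition $\mathcal C$ into $K$ clusters, it is NP-hard to distinguish the case $\Lambda(\mathcal C)\ne\emptyset$ from the case in which no $\lambda>0$ gives exactly $K$ blocks.*

*(c) Given $\mathcal C$, it is NP-hard to decide whether some $\lambda$ satisfies (3).*

**Remark 3.** Part (c) makes precise a concern raised in [1], namely that the dependence of the $w_k$ on $\lambda$ may make (3) difficult to use.

*Proof.* Take the circuit of a program with $m$ instructions, and set $G=4m+4$ and $N=2m+3+4G$. There are two kinds of probes.

- There are $2G$ *guard pairs*. Pair $j$ has costs $\frac T2\|x-\frac{jr}{N}e_1\|^2\pm\theta_j\langle e_2,x\rangle$. The $G$ *lower* pairs have $\theta_j=1$, and the $G$ *upper* pairs have $\theta_j=1+\rho^3$.
- There is a sensor with $J=1$, $\xi_1=0$ and $v=-e_2$. The guards pull on it with $4Ge_1+O(\rho^3)$, so we take $W'=W+4Ge_1$.

Let $\mathcal C$ consist of the lower pairs, the sensor, and singletons for all other users. It has $K=3G+2m+2$ clusters.

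By Lemma 1, guard pair $j$ shares a model if $\lambda\ge\theta_j$, and is not a block otherwise. For $\lambda<1$, a guard pair can thus share a model only if a circuit user shares it too. There are then at least $4G-(2m+1)>K$ blocks. For $\lambda\ge1+\rho^3$ there are at most $2G+2m+3<K$ blocks.

Now let $\lambda=1+\rho^3s$ with $0\le s<1$. The lower pairs are blocks, and the upper guards and circuit users are singletons. By (6),

$$\|\Delta\|/\lambda=1-\tfrac12\rho^2Y(s)+O(\rho^3).$$

If $Y(s)\ge\frac14$, then $\|h_0-h_1\|=2\|\Delta\|<2\lambda$, so $\mathcal C$ is recovered by Lemma 1(a). If $Y(s)\le-\frac14$, the sensor splits by (7), and there are $K+1$ blocks. Proposition 1 now gives (a) and (b).

For (c), change the upper pairs to $\theta_j=(N-1)(1+\rho^3)$. The analysis on $[1,1+\rho^3)$ is unaffected. The lower pairs force $\lambda\ge1$ in (3), and the upper pairs force $\lambda<1+\rho^3$. Since (3) implies recovery, it has no solution for a rejecting program.

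For an accepting program, take a recovering $\lambda$ in this window. The $w_k$ are then the optimal models, and the left inequality of (3) follows from Lemma 1(b). The right inequality holds for the two members of an upper pair by the choice of $\theta_j$.

For all other $k\ne l$, we have $\|\nabla g_k(w_k)\|\le2N$ by (2), whereas $\|\nabla g_l(w_k)\|\ge1/\rho$. The latter bound is Proposition 2(i) if $C_l$ is a circuit user. Otherwise it holds because $w_k$ is at distance at least $r/(2N)$ from the site of $C_l$. So (3) is satisfied. ∎

## IV. Algorithm for scalar models

**Theorem 3.** *For quadratic instances with $d=1$, the partition into blocks changes at no more than $N^2+N-2$ values of $\lambda>0$. These values, all the partitions on the path, and hence every $\Lambda(\mathcal C)$ can be computed in polynomial time.*

*Proof.* We use the level-set method of [13], treating the level $t$ and $\lambda$ as joint variables. For a set $U$ of users, define

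$$E(U;t,\lambda)=\sum_{i\in U}f_i'(t)+\lambda|U|(N-|U|).$$

This is affine in $(t,\lambda)$. By (2),

$$E(U;t,\lambda)=\sum_{i\in U}\big(f_i'(t)-f_i'(x_i^\star)\big)+\lambda\sum_{i\in U,\,j\notin U}(1-\sigma_{ij}).$$

Both $\{i:x_i^\star>t\}$ and $\{i:x_i^\star\ge t\}$ minimize each of the two sums. If $t$ is not one of the models, these sets coincide and are the unique minimizer. Comparing with other sets of the same size shows that this minimizer consists of the users with the smallest values $f_i'(t)$.

Sort the lines $f_i'(t)$ and sweep $t$ across $\mathbb R$. The order changes by at most $\binom N2$ adjacent transpositions, each altering one prefix. The family $\mathcal S$ of all prefixes encountered thus has at most $\binom N2+N-1$ members besides the empty and full sets, which we include. It contains every upper level set of $x^\star(\lambda)$, for every $\lambda$.

It follows that $S\in\mathcal S$ is an upper level set of $x^\star(\lambda)$ exactly when some $t$ satisfies

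$$E(S;t,\lambda)<E(U;t,\lambda)\quad\text{for all }U\in\mathcal S\setminus\{S\}.$$

These inequalities define an open convex polygon. Its projection to the $\lambda$ axis is an interval, computable by eliminating $t$. The upper level sets determine the blocks, so the partition changes only at the endpoints of these intervals. Sorting the endpoints gives the path. ∎

## V. Conclusion

For equal clusters in unrestricted dimension, the separation required in [1] can be improved by a factor tending to two, and no further. Just below the resulting threshold, deciding recoverability is NP-hard. Without separation, choosing $\lambda$ for quadratic costs is tractable for $d=1$ and NP-hard for $d=2$.

These are worst-case statements. Our hard instances have exponentially large condition numbers and exponentially short recovery intervals, so they do not contradict the good behavior observed in the experiments of [1]. We do not know whether hardness persists at bounded condition number.

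## References

[1] A. Armacki, D. Bajovic, D. Jakovetic, S. Kar, "Personalized federated learning via convex clustering," arXiv:2202.00718.

[2] J. Chiquet, P. Gutierrez, G. Rigaill, "Fast tree inference with weighted fusion penalties," *J. Comput. Graph. Statist.*, 2017.

[3] A. Panahi, D. Dubhashi, F. D. Johansson, C. Bhattacharyya, "Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery," *ICML*, 2017.

[4] D. Sun, K.-C. Toh, Y. Yuan, "Convex clustering: Model, theoretical guarantee and efficient algorithm," *JMLR*, 2021.

[5] T. D. Hocking, A. Joulin, F. Bach, J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," *ICML*, 2011.

[6] J. Bento, R. Furmaniak, S. Ray, "On the complexity of the weighted fused lasso," arXiv:1801.04987.

[7] B. Gärtner, M. Jaggi, C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, 2012.

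[8] J. Mairal, B. Yu, "Complexity analysis of the Lasso regularization path," *ICML*, 2012.

[9] N. Sugishita, M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126.

[10] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887.

[11] T. Jiang, S. Vavasis, C. W. Zhai, "Recovery of a mixture of Gaussians by sum-of-norms clustering," arXiv:1902.07137.

[12] A. Dunlap, J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," arXiv:2104.13753.

[13] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, 2001.

[14] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[15] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, 1973.

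[16] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

## Appendix A: Construction of the programs

An instruction adds to one register a multiple of $(\pm\text{other register}+c)_+$. Linear and constant functions are combinations of such terms, since $X=(X)_+-(-X)_+$. We can therefore add to one register any continuous piecewise linear function of the other, using a constant number of instructions per piece. Every affine map of determinant one is a product of a bounded number of shears and translations, so it also takes a constant number of instructions.

For an integer $q\ge1$, let $\psi_q$ be the odd, $4q$-periodic function equal to $(1-|X-1|)_+$ on $[0,2q]$. It is 1-Lipschitz and linear between consecutive integers. It equals $\pm1$ at integers congruent to $\pm1$ modulo $4q$, and vanishes at all other integers.

The next lemma combines repeated folding [14] with uncomputation [15], without using a third register.

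**Lemma 2.** *Let $\ell\ge1$ be an integer, $R\ge1$, and $0<\beta\le1/(2\ell)$ rational. Let $\phi_j$ equal $\psi_q$ on $[0,2^{j+1}q]$ and zero elsewhere. There is an explicit program, of length linear in $\ell$, that maps every $(X,Y)\in[-R,R]^2$ to within $8R\ell\beta$ of $(X,Y+\phi_\ell(X))$ in each coordinate. The same holds with $-\phi_\ell$.*

*Proof.* Put $\tau_j(X)=2^jq-|X-2^jq|$ and $\beta_j=\beta^{\ell+1-j}$. Since $\psi_q$ is odd about every multiple of $2q$,

$$\phi_j(X)=\operatorname{sign}(2^jq-X)\,\phi_{j-1}(\tau_j(X)),\qquad j\geq 1. \tag{8}$$

Define

$$S_j(X,Y)=\big(\tau_j(X)+\beta_jY,\,-X/\beta_j\big),$$

$$\Phi_0(X,Y)=(X,Y+\phi_0(X)),\qquad\Phi_j=S_j^{-1}\circ\Phi_{j-1}\circ S_j.$$

The map $S_j$ adds $\tau_j(X)/\beta_j$ to $Y$ and then applies a linear map of determinant one. Hence $\Phi_\ell$ is a program of length linear in $\ell$.

Let $(X_\ell,Y_\ell)$ be the input and $(X_{j-1},Y_{j-1})=S_j(X_j,Y_j)$. We have $|\beta_\ell Y_\ell|\le\beta R$, and $\beta_jY_j=-\beta X_{j+1}$ for $j<\ell$. Since $|\tau_j(X)|\le|X|$, induction gives $|X_j|\le(1+\beta)^{\ell-j}R\le2R$. Consequently,

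$$|X_{j-1}-\tau_j(X_j)|\le2R\beta. \tag{9}$$

Let $w_j$ be the amount that $\Phi_j$ adds to the second coordinate of $(X_j,Y_j)$, and set $w_{-1}=0$. Inverting $S_j$ shows that $\Phi_j$ adds $-\beta_jw_{j-1}$ to the first coordinate, and that

$$w_j=\frac{\tau_j(X_j)-\tau_j(X_j-\beta_jw_{j-1})}{\beta_j}-\beta w_{j-2},\qquad j\geq 1.$$

Thus $|w_j|\le|w_{j-1}|+\beta|w_{j-2}|$, which gives $|w_j|\le(1+\beta)^j\le2$. In particular, the first coordinate moves by at most $2\beta$.

Put $E_j=|w_j-\phi_j(X_j)|$, so that $E_0=0$. There are two cases.

- If $|X_j-2^jq|>2\beta$, the quotient above equals $\operatorname{sign}(2^jq-X_j)w_{j-1}$. Then (8) and (9) give $E_j\le E_{j-1}+2R\beta+2\beta$.
- Otherwise, since $\phi_j$ and $\phi_{j-1}$ vanish at $2^jq$, we have $|\phi_j(X_j)|\le2\beta$ and $|\phi_{j-1}(X_{j-1})|\le2\beta+2R\beta$. Then $E_j\le|w_{j-1}|+4\beta\le E_{j-1}+2R\beta+6\beta$.

Hence $E_\ell\le8R\ell\beta$. For the opposite sign, start from $-\phi_0$. ∎

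*Proof of Proposition 1.* For the second claim, scale the input to $(2^{\ell+2}s,0)$ and add $\psi_1(X)$ to within $\frac14$, using Lemma 2 with $\ell+1$ folds. The function $\psi_1$ alternates between $1$ and $-1$ at the $2^{\ell+1}$ odd integers of the range.

For hardness, we reduce from Simultaneous Incongruences, which is NP-complete by a result of Stockmeyer and Meyer [16, problem AN2]. Given integers $1\le a_i\le q_i$ for $i=1,\dots,p$, it asks for an integer $x$ with $x\not\equiv a_i\pmod{q_i}$ for all $i$. Put $Q=\prod_iq_i$ and

$$\Psi(X)=(p+1)\psi_1(X)-\sum_{i=1}^p\psi_{q_i}(X+4q_i-4a_i)-p-\tfrac12 .$$

At $X=4x+1$, this equals $\frac12-\#\{i:x\equiv a_i\pmod{q_i}\}$. At all other integers it is at most $-\frac12$, and it is linear between integers. So $\Psi$ attains $\frac12$ in $(0,4Q)$ if the instance is solvable, and is at most $-\frac12$ everywhere otherwise.

Scale the input to $(4Qs,0)$. Add the $2p+1$ periodic terms one at a time by Lemma 2, translating $X$ before and after as needed, and then add the constant. Take $\ell=\lceil\log_2(4Q)\rceil$ and $R=8Q+2p+3$, and choose $\beta$ so that $\kappa=8R\ell\beta$ equals $1/(4(2p+1)^2)$.

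The $j$th addition starts with an error of at most $(j-1)\kappa$ in $X$, so it contributes an error of at most $j\kappa$ to $Y$. Therefore $|Y(s)-\Psi(4Qs)|\le\frac14$ on $[0,1]$. The program has polynomial size. It is accepting if the instance is solvable, and rejecting otherwise. ∎

## Appendix B: Construction of the circuit

We prove Proposition 2. Each instruction is carried out by two users: a *slider*, which moves along an almost radial line, and a nearly fixed *anchor*. The anchor holds the slider until the radial pull of the outer users exceeds a threshold. When the slider moves, the tilt of its line turns its own pull on the inner users sideways. This reproduces (5).

**The costs.** Put $u_0=e_2$ and $\gamma_0=1$. For $t\in\mathbb R^{m+1}$, let $z_k(t)=\sum_{j=0}^k\gamma_jt_ju_j^\perp$. Running the program amounts to setting

$$\bar t_0=-s,\qquad\bar t_k=\big(c_k+\langle u_k,z_{k-1}(\bar t)\rangle\big)_+,$$

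and its output is $z(s)=z_m(\bar t)$. By induction, $1+\sum_{j\le k}|\bar t_j|\le2(1+\Gamma)^k\le B$.

Level $0$ consists of a slider, and each level $k=1,\dots,m$ consists of a slider and an anchor. Put $r_k=\rho^{4k}$, $p_k=r_ku_k$ and

$$v_k=\frac{(1-\rho^2\gamma_k^2/4)\,u_k+\rho\gamma_ku_k^\perp}{1+\rho^2\gamma_k^2/4}=u_k+\rho\gamma_ku_k^\perp+O(\rho^2).$$

This is a rational unit vector. Let $L_k=p_k+\mathbb Rv_k$. Let $\nu_k=N-2k-1$ count the users of later levels together with the probes. For $k\geq 1$ put $W_k=u_0+2\sum_{1\le j<k}u_j$, and set $W=W_{m+1}$ and $\omega=r^3$.

Slider $k$ has cost

$$\tfrac T2\operatorname{dist}(x,L_k)^2+\tfrac{\mu_k}2\langle x-p_k,v_k\rangle^2-b_k\langle x,v_k\rangle,$$

where $\mu_0=\rho^3$, $b_0=\nu_0\langle u_0,v_0\rangle$, and, for $k\ge1$,

$$\mu_k=\rho/r_k,\qquad b_k=\langle\nu_ku_k-W_k,v_k\rangle+1+\rho^2c_k.$$

Anchor $k$ has cost $\frac T2\|x-p_k-\omega v_k^\perp\|^2$.

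**Step 1: a rigid problem.** First fix anchor $k$ at $p_k$ and restrict slider $k$ to $x_k=p_k+r_k\rho t_kv_k$. Linear terms orthogonal to the plane vanish on these configurations.

Suppose all $|t_k|\le2B$. Then

$$\operatorname{dir}(x_k)=u_k+\rho^2\gamma_kt_ku_k^\perp+O(\rho^3). \tag{10}$$

If $x$ is a model at level $k$ and $\|y\|\le2r_{k+1}$, then $\operatorname{dir}(x-y)=\operatorname{dir}(x)+O(\rho^4)$.

Let $D_k$ be the sum of $\operatorname{dir}(x_k-x)$ over the models $x$ of all users outside level $k$. For $k\ge1$, these estimates give

$$D_k=\nu_k\big(u_k+\rho^2\gamma_kt_ku_k^\perp\big)-W_k-\rho^2z_{k-1}(t)+O(\rho^3).$$

Since $\langle u_k^\perp,v_k\rangle=O(\rho)$ and $\lambda=1+O(\rho^3)$, the continuous function $Z_k(t)=\rho^{-2}(b_k-\lambda-\lambda\langle D_k,v_k\rangle)$ satisfies

$$Z_k(t)=c_k+\langle u_k,z_{k-1}(t)\rangle+O(\rho). \tag{11}$$

Stationarity of slider $k$ along its line reads

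$$\rho^2t_k+\lambda(\sigma_k-1)=\rho^2Z_k(t),$$

where $\sigma_k$ is a subgradient of $|\cdot|$ at $t_k$. This holds if $t_k=(Z_k(t))_+$. Indeed, take $\sigma_k=1$ when $Z_k>0$, and $\sigma_k=1+\rho^2Z_k/\lambda\in[-1,1]$ otherwise.

For $k=0$, we have $D_0=\nu_0\operatorname{dir}(x_0)+O(\rho^4)$. By (10), the unit vector $\operatorname{dir}(x_0)$ has component $\rho^2t_0+O(\rho^3)$ along $u_0^\perp$, and hence component $1+O(\rho^4)$ along $u_0$. Thus $\langle D_0,v_0\rangle=b_0+\nu_0\rho^3t_0+O(\rho^4)$. The derivative of the objective along $L_0$ is

$$\rho^4t_0-b_0+\lambda\langle D_0,v_0\rangle=\nu_0\rho^3\big(t_0+s+O(\rho)\big).$$

So stationarity takes the form $t_0=Z_0(t)$ for a continuous function $Z_0(t)=-s+O(\rho)$.

Let $\kappa=O(\rho)$ bound the error terms in $Z_0$ and in (11). The box $|t_k-\bar t_k|\le\kappa(1+\Gamma)^k$ lies in the region $|t_k|\le2B$. The map $t\mapsto(Z_0,(Z_1)_+,\dots,(Z_m)_+)$ sends this box into itself, because

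$$\kappa+\Gamma\sum_{j<k}\kappa(1+\Gamma)^j=\kappa(1+\Gamma)^k.$$

By Brouwer's theorem, the map has a fixed point $t=\bar t+O(\rho)$. The fixed point is stationary for the convex rigid problem, so it gives that problem's minimizer $x^\circ$. Summing (10) over the sliders and adding the directions of the anchors proves (ii) for $x^\circ$.

**Step 2: removing the constraints.** Let $P$ be the orthogonal projection onto the affine space of rigid configurations. Let $o$ be the vector of anchor offsets $\omega v_k^\perp$, with zeros for the sliders. As a function of the circuit models, the objective is

$$H(x)+\tfrac T2\|x-Px-o\|^2 .$$

Here $H$ is $\rho^3$-strongly convex on the rigid configurations and is minimized there at $x^\circ$. Also, $|H(x)-H(Px)|\le A\|x-Px\|$ with $A=O(1)$. This is because $P$ preserves the terms involving $\mu_k$ and $b_k$, while the penalty and any added linear terms are $O(1)$-Lipschitz.

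Let $x$ be the unconstrained minimizer and $\alpha=\|x-Px-o\|$. Comparing $x$ with $x^\circ+o$ gives

$$\tfrac{\rho^3}2\|Px-x^\circ\|^2+\tfrac T2\alpha^2\le A\alpha+2A\|o\|\le\tfrac T4\alpha^2+O(\omega).$$

Since $T=\omega^{-3}$, we obtain $\alpha=O(\omega^2)$ and $\|x-x^\circ\|=O(\sqrt{\omega/\rho^3})\le r$. As $r=\rho^4r_m$, the directions in (ii) change by $O(\rho^4)$. This proves (ii).

**Step 3: separation.** Models at level $k$ have norm $r_k(1+O(\rho))>2r$. Slider $k$ is within $\alpha$ of $L_k$. Anchor $k$ is within $\alpha$ of its center $p_k+\omega v_k^\perp$, which is at distance $\omega$ from $L_k$. Hence all circuit models are distinct, and every other user is at distance at least $\omega/2$ from that center.

Every user other than slider $k$ is also at distance at least $\omega/2$ from $L_k$. We have just seen this for anchor $k$. For any other model $y$, use $\operatorname{dist}(y,L_k)\ge|\langle y-p_k,v_k^\perp\rangle|$.

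- If $y$ belongs to a later level or a probe, this equals $r_k(\rho|\gamma_k|+O(\rho^2))$.
- If $y$ is at a level $j<k$, then $y-p_k=r_j((1+O(\rho))u_j+O(\rho^2))$. Since $u_j\in\{\pm u_k,\pm u_k^\perp\}$, we have $|\langle u_j,v_k^\perp\rangle|\ge\rho/B-O(\rho^2)$.

In both cases the distance exceeds $\omega$. Thus each circuit cost has a gradient of norm at least $T\omega/2-O(1)\ge1/\rho$ at every other user's model, which proves (i). ∎
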